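# The Noise Floor of Zeroth-Order Convex Optimization for Every Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast decay of the Hessian eigenvalues is known to weaken the role of the dimension in the query complexity of zeroth-order optimization (ZOO). We determine its effect on the accuracy that can be reached when function values carry a non-random error of size at most $\sigma$. Let the objective be convex, with a minimizer within distance $R$, and let the $i$-th eigenvalue of its Hessian be at most $\lambda_i$ at every point. For every budget $Q$ above a fixed polynomial in $R^2\sum_i\lambda_i/\sigma$, the best accuracy attainable with $Q$ queries is, up to universal constant factors,
$$\min\Big\{\lambda_1R^2,\ \ \sigma+\inf_{\lambda>0}\Big(\frac{\sigma}{\log Q}\sum_i\frac{\lambda_i}{\lambda_i+\lambda}+R\sqrt{\sigma\lambda}\Big)\Big\}.$$
The lower bound holds for all randomized algorithms. The upper bound is attained by reweighting an oblivious Gaussian sketch, with a number of queries that does not depend on the dimension.

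We also obtain the floor for strongly convex objectives. For regularized objectives with a Lipschitz Hessian we determine it up to a factor $\log Q$, and find a dimension-free regime of order $\sigma^{8/7}$.

**Key words:** zeroth-order optimization, bounded noise, effective dimension, lower bounds

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\phi(x),\tag{1}$$
in which $\phi$ is convex and an algorithm sees only values of $f(x)=\phi(x)+\zeta(x)$, where $|\zeta(x)|\le\sigma$. Rounding, truncated simulations and inexact inner solvers all produce such errors. They cannot be averaged out, so progress stops at some accuracy, which we call the *noise floor*. Exhaustive search has a floor of order $\sigma$. The real question is what an affordable number of queries can achieve.

Most ZOO methods estimate the gradient by finite differences (FD) or random finite differences (RFD). Ye, Chang and Chen (2025) treat both as sketches of the gradient, and obtain query complexities governed by the trace of the Hessian. For quadratics they stress that the noise term is also mild, since a larger difference radius reduces it at no cost. Beyond quadratics this is lost. With strong convexity $\mu$ and an $\widehat L$-Lipschitz Hessian, the floor $C_4$ in their Corollary 3 is at least of order $d\,\widehat L^{2/3}\sigma^{4/3}/\mu$ for every radius.

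The theory of weak dimension dependency therefore explains how fast ZOO descends, but not how far. Two questions remain.

- Does eigenvalue decay remove the dimension from the noise floor, and which function of the spectrum replaces it?
- Do sketched finite differences reach the best floor, and does curvature information lower it?

We show that the dimension is replaced by the effective dimension $\sum_i\lambda_i/(\lambda_i+\lambda)$, divided by the logarithm of the budget. Fixed-radius finite differences can miss this floor by a polynomial factor. A nonlinear use of an oblivious Gaussian sketch attains it for all spectra at once.

### 1.1. Related Work

Nesterov and Spokoiny (2017) analyze Gaussian smoothing. Berahas et al. (2022) and Scheinberg (2022) compare FD and RFD under bounded noise, with bounds that contain powers of $d$. Yue et al. (2023) introduce complexities that depend on the spectrum, but their noise term still contains $d$. More recently, Akiyama (2026) and Peng et al. (2026) prove dimension-free rates under pointwise trace conditions. The former assumes mean-zero errors in the differences, and the latter assumes exact values.

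The work closest to ours concerns approximately convex functions. Building on Applegate and Kannan (1991), Belloni et al. (2015) reach accuracy $O(d\sigma)$ by simulated annealing. Singer and Vondrák (2015) prove lower bounds. Risteski and Li (2016) show that, for 1-Lipschitz functions on the unit ball, polynomially many queries tolerate noise $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ and no more, up to logarithms. Jin et al. (2018) find the analogous threshold for nonconvex problems, and Loginov et al. (2026) study admissible noise for highly smooth functions. These results are expressed through $d$. We know of no earlier characterization through the spectrum.

Several of our ingredients are known. The smoothing we use is the local entropy of Chaudhari et al. (2017), which Osher et al. (2023) use to approximate proximal maps from function values. Our sampler is the preconditioned Crank–Nicolson chain (Cotter et al. 2013), analyzed along the lines of Andrieu et al. (2024). Hiding a narrow cone behind a symmetric function is the strategy of Risteski and Li (2016). The new ingredients are Lemma 1, which holds even when the eigenvectors rotate, and a smooth anisotropic hard function that fits any spectrum.

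### 1.2. Contributions

- **Reaching the floor with a dimension-free number of queries.** Our algorithm needs only $\sigma$, $R$ and a bound on the trace (Theorem 1 and Remark 1).
- **Characterizing the floor up to constants.** A matching lower bound holds for every spectrum and every budget, from polynomial to exponential (Theorem 2). The characterization extends to strongly convex objectives (Corollary 2).
- **Extending to Lipschitz Hessians.** For regularized objectives we find three regimes, of orders $\sigma$, $\sigma^{8/7}$ and $\sigma^{4/3}$. The dimension appears only in the last one, as $d^{2/3}$ (Theorem 3).

## 2. Problem Setting and Challenges

### 2.1. Notations

We write $\|x\|_A^2=x^\top Ax$ and $\phi^*=\min\phi$. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We use $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance.

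A *spectrum* is a sequence $\Lambda=(\lambda_1\ge\dots\ge\lambda_d\ge0)$ with $\lambda_1>0$. Its trace and its effective dimension (Zhang 2005) are
$$\tau=\sum_i\lambda_i,\qquad D(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}.$$

### 2.2. Assumptions

**Assumption 1.** The function $\phi$ is convex and $C^2$, and has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 2.** For all $x$ and $i$, the $i$-th largest eigenvalue of $\nabla^2\phi(x)$ is at most $\lambda_i$.

**Assumption 3.** The oracle is a fixed Borel function $f$ with $|f-\phi|\le\sigma$ on $\mathbb R^d$, where $\sigma>0$.

The eigenvectors may vary with $x$. Our upper bounds use Assumption 2 only through the monotonicity of $D$ and the inequalities
$$\operatorname{tr}H\le\tau,\qquad \operatorname{tr}\big(H(H+\lambda I)^{-1}\big)\le D(\lambda)\qquad\text{for every }H=\nabla^2\phi(x).\tag{2}$$
We put $K=2+\tau R^2/\sigma$.

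**Definition 1 (Noise Floor).** An accuracy $\epsilon$ is *attainable* on a class of pairs $(\phi,f)$ if some randomized algorithm, using at most $Q$ adaptive queries to $f$, returns $\hat x$ with $\Pr(\phi(\hat x)-\phi^*\le\epsilon)\ge2/3$ for every pair in the class. The *noise floor* $\epsilon_Q^*$ is the infimum of the attainable accuracies.

### 2.3. Gradient Estimation and Its Challenges

For a sketch with columns $s^{(1)},\dots,s^{(\ell)}$, Ye et al. (2025) descend along
$$g(x)=\sum_{i=1}^{\ell}\frac{f(x+\alpha s^{(i)})-f(x-\alpha s^{(i)})}{2\alpha}\,s^{(i)}.\tag{3}$$
A small radius $\alpha$ amplifies the noise, and a large one creates bias in the stiffest direction. Eigenvalue decay does not remove this conflict.

**Proposition 1.** *Let $\sigma\le\lambda_1R^2$ and fix $\alpha$. Suppose that all nonzero sketch entries have one fixed modulus, as for FD and for Rademacher, Hadamard and sparse sketches. Then some pair $(\phi,f)$ that satisfies Assumptions 1–3 and depends on one coordinate has $g(0)=0$ for every draw of the sketch, while $\phi(0)-\phi^*\ge c(\sigma^2\lambda_1R^2)^{1/3}$.*

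We need perturbations that are long in flat directions and short in stiff ones, although these directions are unknown and vary from point to point.

### 2.4. Gibbs-Weighted Gaussian Perturbations

We let the function values shape the perturbation. Fix a temperature $\theta>0$ and a weight $\lambda>0$, and put $\alpha=\sqrt{\theta/\lambda}$. Define
$$\pi_x(dy)\propto\exp\Big(-\frac{\phi(y)+\frac\lambda2\|y-x\|^2}{\theta}\Big)dy,\tag{4}$$
and define $\tilde\pi_x$ in the same way with $f$ in place of $\phi$. Both are reweightings of $N(x,\alpha^2I)$. Our estimator is
$$g=\lambda(x-y),\qquad y\sim\tilde\pi_x.$$
Its mean is the gradient of $-\theta\log\mathbb E\,e^{-f(x+\alpha s)/\theta}$, where $s\sim N(0,I)$. Ordinary Gaussian smoothing is the limit $\theta\to\infty$ at fixed $\alpha$. We will instead take $\theta\le\sigma$.

**Lemma 1.** *Let Assumption 1 and (2) hold, and put $G=\lambda(x-\mathbb E_{\pi_x}y)$. For all $x,u\in\mathbb R^d$,*
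$$\mathbb E_{\pi_x}\phi(y)\le\phi(u)+\langle G,x-u\rangle-\frac{\|G\|^2}{\lambda}+\theta D(\lambda).$$

Thus the mean of $\pi_x$ is an inexact proximal point with error $\theta D(\lambda)$. Estimates of this kind with $d$ in place of $D(\lambda)$ are known (Darbon and Langlois 2021). The next lemma accounts for the noise.

**Lemma 2.** *Let Assumptions 1 and 3 and (2) hold. Let $y\sim\tilde\pi_x$ and $g=\lambda(x-y)$.*

*(a) For all $u$,*
$$\mathbb E\phi(y)\le\phi(u)+\langle\mathbb Eg,x-u\rangle+2\sqrt{\sigma\lambda}\,\|x-u\|+3\theta D(\lambda)+4\sigma.$$

*(b) On a suitable probability space, $g=v-\lambda\alpha s$ with $s\sim N(0,I)$ and*
$$\mathbb E\|v\|^2\le2\lambda(\phi(x)-\phi^*)+\tau\theta+4\sigma\lambda.$$

The bias $2\sqrt{\sigma\lambda}$ does not depend on the temperature. Cooling therefore reduces the term $\theta D(\lambda)$, and its only price is the cost of sampling.

## 3. Convergence Analysis for Convex Functions

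Algorithm 1 samples $\tilde\pi_x$ by passing through the columns of a Gaussian sketch and accepting or rejecting each one.

> **Algorithm 1: Gibbs-Sketched ZOO**
>
> **Input:** $\sigma,R,\tau$, a target $\epsilon$, and $k\ge1$.
>
> Set $\theta=\sigma/k$, $\ \lambda=\epsilon^2/(\sigma R^2)$, $\ \alpha=\sqrt{\theta/\lambda}$, $\ T=\lceil4K\rceil$, $\ \eta=R^2/(\epsilon T)$.
>
> Set $W=2001kTK$, $\ h=1/(4W)$, $\ \ell=\lceil Ce^{13k}W^2T\rceil$, $\ x_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw independent $s^{(0)},\dots,s^{(\ell)}\sim N(0,I)$ and set $z=s^{(0)}$.
> 2. For $i=1,\dots,\ell$, put $z'=\sqrt{1-h}\,z+\sqrt h\,s^{(i)}$, and replace $z$ by $z'$ with probability $\frac12\min\{1,e^{(f(x_t+\alpha z)-f(x_t+\alpha z'))/\theta}\}$.
> 3. Set $y_t=x_t+\alpha z$ and $x_{t+1}=x_t-\eta\lambda(x_t-y_t)$.
>
> **Output:** the point $y_t$ with the smallest value of $f$.

**Lemma 3.** *Let Assumptions 1 and 3 and (2) hold. Let $k=\sigma/\theta\ge1$, $0<\delta\le1/2$, $W\ge1+(\phi(x)-\phi^*)/\theta+\tau/\lambda$ and $h=1/(4W)$. If $\ell\ge Ce^{13k}W^2/\delta$, then after Steps 1–2 at the center $x$, the law of $x+\alpha z$ is within $2\delta$ of $\tilde\pi_x$ in total variation.*

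Lemmas 2 and 3 give the convergence guarantee.

**Theorem 1.** *Let Assumptions 1 and 3 and (2) hold. Suppose that $\sigma\le\epsilon\le\tau R^2$ and*
$$\sigma\,D\Big(\frac{\epsilon^2}{\sigma R^2}\Big)\le k\epsilon.$$
*Then Algorithm 1 makes at most $CK^6e^{14k}$ queries, and its output satisfies $\phi(\hat x)-\phi^*\le500\epsilon$ with probability at least $2/3$.*

**Remark 1.** Choosing among several outputs by their observed values loses at most $2\sigma$. Hence $O(\log\frac1\delta)$ repetitions give confidence $1-\delta$. Likewise, trying all $O(\log K)$ targets $\epsilon=2^j\sigma\le\tau R^2$ removes any need to know the spectrum. The columns can be generated one at a time, so the method uses $O(d)$ memory and $O(d)$ arithmetic per query.

## 4. Lower Bound and the Noise Floor

The lower bound hides the minimizer in a random direction. Almost every query sees, up to the noise, a function that does not depend on that direction.

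**Lemma 4.** *Let $m\ge1$, and let $A\ne0$ be diagonal with $0\preceq A\preceq mI$. Put $w=A^{1/2}\xi/\sqrt{\operatorname{tr}A}$ with $\xi$ uniform on $\{\pm1\}^d$, so that $\|w\|=1$. There are a continuous function $\phi_0$ independent of $w$, convex $C^\infty$ functions $\phi_w$, and closed sets $U_w$ such that:*

*(a) $w$ minimizes $\phi_w$, and $\nabla^2\phi_w\preceq C_0(A+ww^\top)$ everywhere, for a universal $C_0\ge1$;*

*(b) on $U_w$ we have $|\phi_w-\phi_0|\le1/m$ and $\phi_w-\min\phi_w>1$;*

*(c) $\Pr(x\notin U_w)\le3\exp(-c\operatorname{tr}A/m^2)$ for every fixed $x\in\mathbb R^d$.*

Define
$$E_Q(R)=\sigma+\inf_{\lambda>0}\Big(\frac{\sigma D(\lambda)}{\log Q}+R\sqrt{\sigma\lambda}\Big).$$
We can now state the main result.

**Theorem 2.** *For every $d$, $\Lambda$, $R$, $\sigma$ and every budget $Q\ge K^C$, the noise floor under Assumptions 1–3 satisfies*
$$\epsilon_Q^*\asymp\min\{\lambda_1R^2,\ E_Q(R)\}.$$
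*The lower bound holds for all $Q\ge3$. It holds even for objectives whose Hessians are all dominated by one unknown matrix with eigenvalues at most $\lambda_1,\dots,\lambda_d$.*

The term $\lambda_1R^2$ corresponds to returning the starting point. The formula is explicit for the usual spectral models.

**Corollary 1.** *Let $Q\ge K^C$.*

*(i) If Assumption 2 is replaced by $\operatorname{tr}\nabla^2\phi(x)\le\tau$ for all $x$, and $\sigma\le\tau R^2$, then*
$$\epsilon_Q^*\asymp\sigma+\min\Big\{\frac{\sigma d}{\log Q},\ \Big(\frac{\sigma^2\tau R^2}{\log Q}\Big)^{1/3}\Big\}.$$

*(ii) If $\lambda_i=i^{-\beta}$ with $\beta>1$, $R=1$ and $1/d\le\sigma\le1$, then, with constants depending on $\beta$,*
$$\epsilon_Q^*\asymp\sigma+\sigma^{\frac{\beta+1}{\beta+2}}(\log Q)^{-\frac{\beta}{\beta+2}}.$$

*(iii) If $\lambda_i=q^{i-1}$ with $0<q<1$, $R=1$ and $\sigma\le1$, then $\epsilon_Q^*\asymp\sigma$, with constants depending on $q$.*

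**Remark 2.** The two terms in the minimum in (i) are the floors of annealing and of smoothing. They are the smooth counterparts of the two regimes of Risteski and Li (2016). For a decaying spectrum in high dimension, both are suboptimal. In (ii) the optimal exponent exceeds the $2/3$ of Proposition 1 and tends to $1$ as $\beta$ grows. In (iii), polynomially many queries are as accurate as exhaustive search, up to a constant, in every dimension.

**Corollary 2.** *Restrict Assumptions 1–3 to $\mu$-strongly convex objectives, where $\lambda_d\ge2\mu$ and $\lambda_1\ge C\mu$. Put*
$$E_\mu=\sigma\inf_{\lambda>0}\Big(1+\frac{D(\lambda)}{\log Q}+\frac\lambda\mu\Big).$$
*If $\mu R^2\ge E_\mu$ and $Q\ge K^C$, then $\epsilon_Q^*\asymp E_\mu$.*

**Remark 3.** If $\lambda_d\ge C\mu$, the hard functions for Corollary 2 satisfy $\nabla^2\phi\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and this matrix may be given to the algorithm. A Hessian-aware method that preconditions with it may save queries. It cannot lower the floor of the oblivious method by more than a constant.

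## 5. Noise Floor for Strongly Convex Functions with Lipschitz Hessian

We now add the regularity assumed in Section 5 of Ye et al. (2025). For a convex loss plus $\frac\mu2\|x\|^2$, the parameter $\nu$ below bounds the Hessian trace of the loss alone.

**Assumption 4.** The function $\phi$ is $\mu$-strongly convex, $\operatorname{tr}(\nabla^2\phi(x)-\mu I)\le\nu$ for all $x$, and $\nabla^2\phi$ is $\widehat L$-Lipschitz in the spectral norm, where $\mu,\nu,\widehat L>0$.

**Theorem 3.** *Consider the class given by Assumptions 1, 3 and 4. Put $L=\mu+\nu$ and*
$$\Gamma=\min\big\{(\sigma^2\nu\mu)^{1/4},\ (\sigma^4\nu^2\widehat L)^{1/7},\ (\sigma^2d\widehat L)^{1/3}\big\}.$$

*(a) Gradient descent with the estimator (3) and a Gaussian sketch attains accuracy $C\Gamma^2/\mu$, using at most*
$$Cd^3\Big(1+\frac{L\sigma}{\Gamma^2}\Big)^2\frac L\mu\log\Big(2+\frac{L\mu R^2}{\Gamma^2}\Big)$$
*queries.*

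*(b) If $Q\ge3$, $C\mu\log Q\le\nu\le\mu d$ and $R\ge\Gamma/\mu$, then $\epsilon_Q^*\ge c\,\Gamma^2/(\mu\log Q)$.*

**Remark 4.** When both parts apply, the floor is
$$\min\Big\{\sigma\sqrt{\frac\nu\mu},\ \ \frac{\nu^{4/7}\widehat L^{2/7}\sigma^{8/7}}{\mu},\ \ \frac{d^{2/3}\widehat L^{2/3}\sigma^{4/3}}{\mu}\Big\}$$
up to a factor $\log Q$. The familiar exponent $4/3$ of central differences therefore has a price of $d^{2/3}$, and the best exponent without a power of $d$ is $8/7$. If $\nu>\mu d$ and $d\ge C\log Q$, part (b) applies to the subclass with $\nu=\mu d$. It then matches part (a) whenever $\sigma\le\mu^3/(\widehat L^2\sqrt d)$.

## 6. Conclusion

Under bounded noise, the accuracy available to convex ZOO is set by the effective dimension of the Hessian divided by the logarithm of the query budget. One oblivious method attains this floor for every spectrum, and no method improves on it by more than a constant.

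Three questions remain. First, the polynomial in Theorem 1 is large, and we have not determined the smallest budget at which the floor is reached. Second, our sampler needs the error to be a fixed function of the query point, so errors that depend on past queries are not covered by Theorem 1. Third, with a Lipschitz Hessian, our bounds need not match when $\nu>\mu d$ and the noise is large.

## Appendix A: Proof of Lemmas

### A.1. Proof of Lemma 1

The measure $\pi_x$ has Gaussian tails. For every Lipschitz $C^1$ vector field $V$, integration by parts gives
$$\mathbb E_{\pi_x}\langle\nabla\phi(y)+\lambda(y-x),V(y)\rangle=\theta\,\mathbb E_{\pi_x}\operatorname{div}V(y).\tag{5}$$
Constant fields give $\mathbb E_{\pi_x}\nabla\phi(y)=G$.

Put $x'=x-2G/\lambda$, and let $p=p(y)$ be the unique solution of
$$p+\nabla\phi(p)/\lambda=y-x'+u.$$
This is a shifted proximal map, and it is $C^1$ by the inverse function theorem. Let $V(y)=\nabla\phi(p(y))/\lambda$. Its Jacobian is $H(H+\lambda I)^{-1}$ with $H=\nabla^2\phi(p(y))$. Thus $V$ is 1-Lipschitz, and $\operatorname{div}V\le D(\lambda)$ by (2).

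We have $y-p=x'-u+V$ and $p-u=y-x'-V$. Convexity at $y$ and at $p$ gives
$$\begin{aligned}\phi(y)-\phi(u)&\le\langle\nabla\phi(y),y-p\rangle+\lambda\langle V,p-u\rangle\\&=\langle\nabla\phi(y),x'-u\rangle+\langle\nabla\phi(y)+\lambda(y-x),V\rangle+2\langle V,G\rangle-\lambda\|V\|^2.\end{aligned}$$
The first term has mean $\langle G,x-u\rangle-2\|G\|^2/\lambda$. The second has mean at most $\theta D(\lambda)$ by (5). The last two add up to at most $\|G\|^2/\lambda$. ∎

### A.2. Proof of Lemma 2

We drop the subscript $x$. The density $d\tilde\pi/d\pi$ lies in $[e^{-2\sigma/\theta},e^{2\sigma/\theta}]$, so $\mathrm{KL}(\tilde\pi\|\pi)\le2\sigma/\theta$. Lemma 6(a) gives
$$\|\mathbb Eg-G\|\le\lambda W_2(\tilde\pi,\pi)\le\lambda\sqrt{4\alpha^2\sigma/\theta}=2\sqrt{\sigma\lambda}.\tag{6}$$

To compare the means of $\phi$, let $\pi'$ be the measure (4) with parameters $(2\theta,2\lambda)$. Then $\log(d\pi'/d\pi)=\phi/(2\theta)-Z$ for a constant $Z$. The inequalities $\mathrm{KL}(\tilde\pi\|\pi')\ge0$ and $\mathrm{KL}(\pi'\|\pi)\ge0$ read
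$$\frac{\mathbb E_{\tilde\pi}\phi}{2\theta}\le\mathrm{KL}(\tilde\pi\|\pi)+Z,\qquad Z\le\frac{\mathbb E_{\pi'}\phi}{2\theta}.$$
Hence $\mathbb E_{\tilde\pi}\phi\le\mathbb E_{\pi'}\phi+4\sigma$.

Apply Lemma 1 to $\pi'$, with $G'=2\lambda(x-\mathbb E_{\pi'}y)$ and the comparison point $\bar y=\mathbb E_\pi y=x-G/\lambda$. Together with Jensen's inequality, this gives
$$\mathbb E_{\pi'}\phi\le\phi(\bar y)+\frac{\langle G',G\rangle}{\lambda}-\frac{\|G'\|^2}{2\lambda}+2\theta D(2\lambda)\le\mathbb E_\pi\phi+\frac{\|G\|^2}{2\lambda}+2\theta D(\lambda).$$
Lemma 1 for $\pi$ and (6) now give (a).

For (b), let $\gamma_x=N(x,\alpha^2I)$. By Jensen's inequality and Lemma 5,
$$\theta\,\mathrm{KL}(\tilde\pi\|\gamma_x)=-\mathbb E_{\tilde\pi}f-\theta\log\mathbb E_{\gamma_x}e^{-f/\theta}\le\mathbb E_{\gamma_x}f-\inf f\le\phi(x)-\phi^*+\frac{\tau\alpha^2}{2}+2\sigma.$$
Couple $y$ optimally with $x+\alpha s\sim\gamma_x$, and set $v=\lambda(x+\alpha s-y)$. By Lemma 6(a), $\mathbb E\|v\|^2\le2\lambda\theta\,\mathrm{KL}(\tilde\pi\|\gamma_x)$, which gives (b). ∎

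### A.3. Proof of Lemma 3

We work in the variable $z$. Put $\psi(z)=(\phi(x+\alpha z)-\phi^*)/\theta$. This function is convex and nonnegative, and $\operatorname{tr}\nabla^2\psi\le\tau/\lambda$. Let $\gamma=N(0,I)$ and $\pi\propto e^{-\psi}\gamma$. The proposal is reversible for $\gamma$. Let $P$ be the chain of Step 2 with $\phi$ in place of $f$ and without the factor $\frac12$.

*Acceptance.* With $\bar z=\sqrt{1-h}\,z$, write
$$\psi(z')=\psi(\bar z)+\sqrt h\,\langle\nabla\psi(\bar z),s\rangle+X.$$
Convexity gives $X\ge0$ and $\psi(\bar z)\le\psi(z)+h\psi(0)$, and Lemma 5 gives $\mathbb EX\le h\tau/\lambda$. The linear term is nonpositive with probability at least $1/2$. Using $e^{-a}\ge1-a$, we find that the acceptance probability from any $z$ is at least $\frac12-hW=\frac14$.

*Overlap.* Let $\|z_1-z_2\|\le\sqrt h/4$ and $\psi(z_1)\le\psi(z_2)$. By Pinsker's inequality, the two proposal laws are within $1/8$ in total variation. Every proposed point is at least as likely to be accepted from $z_2$ as from $z_1$. So $P(z_1,\cdot)$ and $P(z_2,\cdot)$ have common mass at least $\frac14-\frac18=\frac18$.

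*Conductance.* For a Borel set $S$, put
$$S_1=\{z\in S:P(z,S^c)<\tfrac1{16}\},\qquad S_2=\{z\in S^c:P(z,S)<\tfrac1{16}\},$$
and let $S_3$ be the rest of the space. By the overlap bound, $S_1$ and $S_2$ are at distance at least $\sqrt h/4$. By reversibility, the stationary flow from $S$ to $S^c$ is at least $\pi(S_3)/32$.

If $\pi(S_1)\le\pi(S)/2$ or $\pi(S_2)\le\pi(S^c)/2$, then $\pi(S_3)\ge\pi(S)\pi(S^c)/2$. Otherwise we use Lemma 6(b). In both cases the flow is at least $c\sqrt h\,\pi(S)\pi(S^c)$.

*Noise.* For a target with density $p$ relative to $\gamma$, the Metropolis flow between $z$ and $z'$ is $\min\{p(z),p(z')\}$ times the flow of the proposal. The densities of $\tilde\pi$ and $\pi$ agree within a factor $e^{2k}$. So the actual chain, which is lazy and reversible for $\tilde\pi$, has conductance at least $ce^{-6k}\sqrt h$.

*Start.* By Lemma 5, $\mathbb E_\gamma\psi\le W$. Conditioning $\gamma$ on $\{\psi\le W/\delta\}$ therefore changes it by at most $\delta$ in total variation. Since $\mathbb E_\gamma e^{-\psi}\le1$, the conditioned law has density at most $2e^{2k+W/\delta}$ relative to $\tilde\pi$. By Lemma 6(c), $Ce^{12k}W(k+W/\delta)$ steps bring it within $\delta$ of $\tilde\pi$. ∎

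### A.4. Proof of Lemma 4

Define
$$a(x)=\min_{0\le t\le1}\frac{\|x-tw\|_A^2}{2(2-t)}.$$
The quotient is jointly convex in $(x,t)$, so $a$ is convex. Also, $a-\frac12\|x\|_A^2$ is a minimum of concave functions. Hence $a$ has a Lipschitz gradient, and $\nabla^2a\preceq A$ almost everywhere. Moreover $a(w)=0$ and $0\le a(x)\le\|x\|_A^2/4$. The derivative of the quotient at $t=0$ shows that
$$a(x)=\|x\|_A^2/4\qquad\text{whenever }\|x\|_A^2\ge4\langle Aw,x\rangle.\tag{7}$$

With $M$ and $b$ from Lemma 7, set
$$\hat\phi_w(x)=M\big(a(x),b(\langle w,x\rangle)\big),\qquad\phi_0(x)=M\big(\|x\|_A^2/4,10\big),$$
$$U_w=\Big\{x:\ |\langle w,x\rangle|\le\frac{\|x\|_A}{200m},\quad\langle Aw,x\rangle\le\frac{\|x\|_A}{2}\Big\}.$$
By Lemma 7(a), $\hat\phi_w$ is convex with Hessian at most $C_0(A+ww^\top)$. Let $\phi_w$ be its convolution with a smooth symmetric probability density of small support. This preserves convexity and the Hessian bound, and we may arrange $|\phi_w-\hat\phi_w|\le0.1/m$ everywhere.

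We have $\hat\phi_w(x)\ge b(\langle w,x\rangle)$, with equality near $w$. The right side is a quadratic minimized at $w$, and convolution only adds a constant to it. So $w$ minimizes $\phi_w$ when the support is small enough, and $\min\phi_w\le2.1$. This proves (a).

On $U_w$ we may replace $a(x)$ by $\|x\|_A^2/4$ in $\hat\phi_w$. If $\|x\|_A\ge2$, this is (7). Otherwise both numbers are at most $1\le b/2$, and there $M$ does not depend on its first argument. Lemma 7(b) with $\omega=1/(200m)$ now gives $|\hat\phi_w-\phi_0|\le0.84/m$ on $U_w$. Since $\phi_0\ge10$, part (b) follows.

Finally, $\langle w,x\rangle$ and $\langle Aw,x\rangle$ are Rademacher sums with variances at most $\|x\|_A^2/\operatorname{tr}A$ and $m^2\|x\|_A^2/\operatorname{tr}A$. Hoeffding's inequality gives (c). ∎

## Appendix B: Proof of Theorems and Corollaries

### B.1. Proof of Proposition 1

Put $e=(\sigma^2\lambda_1R^2)^{1/3}$ and $\rho=\sqrt{e/\lambda_1}\le R$, so that $e\rho/R=\sigma$. The queries in (3) at $x=0$ have first coordinate $0$ or $\pm a$, for a fixed $a>0$.

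If $a\le\rho$, take $\phi=\frac e2(x_1/R-1)^2$ and $f=\phi+(ex_1/R)\mathbf 1\{|x_1|\le\rho\}$. Then $f$ is even on $\{|x_1|\le\rho\}$, and $\phi(0)-\phi^*=e/2$.

If $a>\rho$, take $f=\phi=\lambda_1x_1^2/4+ce\chi(x_1/\rho)$, where $\chi$ is a fixed smooth function supported in $[-1,1]$ with $\chi'(0)=1$. For small $c$ we have $0\le\phi''\le\lambda_1$, and a minimizer lies in $\{|x_1|\le\rho\}$. The function is even outside this set, and $\phi(0)-\phi^*\ge\phi'(0)^2/(2\lambda_1)=c^2e/2$. ∎

### B.2. Proof of Theorem 1

Rescale so that $R=\epsilon=1$, which leaves $K$ unchanged. Then
$$\theta\le\sigma\le1\le\tau\le K-2,\qquad\sigma\lambda=1,\qquad\theta D(\lambda)\le1,\qquad\lambda\tau\le K,\qquad\eta=1/T.$$

*Exact sampling.* Suppose first that $y_t$ has conditional law exactly $\tilde\pi_{x_t}$. By Lemma 2(b), write $\lambda(x_t-y_t)=v_t-\lambda\alpha s_t$. Optimal couplings can be chosen measurably in $x_t$ (Villani 2009, Corollary 5.22). Each $s_t$ is standard Gaussian given the past, so the $s_t$ are independent.

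As in perturbed iterate analysis (Mania et al. 2017), we let an auxiliary sequence absorb the Gaussian part:
$$u_0=x^*,\qquad u_{t+1}=u_t+\eta\lambda\alpha s_t.$$
For $t\le T$, the vector $u_t-x^*$ is centered Gaussian with covariance $t\eta^2\lambda\theta I\preceq I/T$. By Lemma 5,
$$\mathbb E\phi(u_t)-\phi^*\le\frac{\tau}{2T}\le\frac18.$$

Put $r_t=x_t-u_t$, so that $r_{t+1}=r_t-v_t/T$. Let $V_t=\mathbb E\|r_t\|^2$ and $\Delta_t=\mathbb E\phi(y_t)-\phi^*$. The function $\phi$ is $\tau$-smooth, so $\|\nabla\phi\|^2\le2\tau(\phi-\phi^*)$, and therefore
$$\mathbb E\phi(x_t)-\phi^*\le2(\mathbb E\phi(u_t)-\phi^*)+\tau V_t\le\tau/T+\tau V_t.\tag{8}$$
Lemma 2(b) then gives
$$\mathbb E\|v_t\|^2\le2K(1/T+V_t)+\tau+4\le T(V_t+1).$$
Lemma 2(a), applied conditionally with $u=u_t$, gives
$$\mathbb E\langle v_t,r_t\rangle\ge\Delta_t-\tfrac18-2\sqrt{V_t}-7\ge\Delta_t-V_t-9.$$
Expanding $\|r_{t+1}\|^2$ yields
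$$V_{t+1}+7\le(1+3/T)(V_t+7)-2\Delta_t/T.$$
Since $V_0\le1$, $\Delta_t\ge0$ and $8e^3<161$, we obtain $V_t\le154$ and $\frac1T\sum_t\Delta_t\le77$. By Markov's inequality, with probability at least $5/6$ some $y_t$ has error at most $462$. The output then has error at most $464$.

*Approximate sampling.* By (8), Markov's inequality and a union bound, the exact process satisfies $\phi(x_t)-\phi^*\le2000T\tau$ for all $t<T$, except with probability $1/12$. At such centers, the value of $W$ in Algorithm 1 meets the hypothesis of Lemma 3.

Take $\delta=1/(24T)$ and couple the two processes step by step. They separate at such a center with total probability at most $1/12$. The overall failure probability is at most $\frac16+\frac1{12}+\frac1{12}=\frac13$. The number of queries is $T(\ell+1)\le CK^6k^2e^{13k}\le CK^6e^{14k}$. ∎

### B.3. Proof of Theorem 2

Write $E=E_Q(R)$.

*Upper bound.* The point $0$ has error at most $\lambda_1R^2/2\le\tau R^2$, so we may assume $28E\le\tau R^2$. Take $\epsilon=28E$ and $k=(\log Q)/28\ge1$. Since $\sigma>0$, some $\lambda_0$ satisfies $\sigma D(\lambda_0)/\log Q+R\sqrt{\sigma\lambda_0}\le E$. Then $\lambda_0\le\epsilon^2/(\sigma R^2)$ and $\sigma D(\lambda_0)\le k\epsilon$. As $D$ is nonincreasing, Theorem 1 applies. It uses at most $CK^6\sqrt Q\le Q$ queries.

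*Lower bound.* Let $c_0$ be a small universal constant. We show that no $\epsilon\le c_0\min\{\lambda_1R^2,E\}$ is attainable. Rescale so that $R=\epsilon=1$. Then $\lambda_1\ge1/c_0$ and $E\ge1/c_0$.

Suppose that $\sigma\ge3$. The functions $3\sqrt{1+(x_1\pm1)^2}$ satisfy Assumptions 1–2, and their sets of points with error at most $1$ are disjoint. Their average is a valid oracle for both. So no algorithm succeeds on both with probability $2/3$.

Now suppose that $\sigma<3$, and put $m=3/\sigma$. Taking $\lambda=m$ in the definition of $E$ gives
$$D(m)\ge\Big(\frac1{3c_0}-2\Big)m\log Q.$$
Let $A$ be diagonal with $A_{ii}=\min\{\lambda_{i+1},m\}/(2C_0)$, where $\lambda_{d+1}=0$. Then
$$\frac{\operatorname{tr}A}{m^2}\ge\frac{D(m)-1}{2C_0m}\ge\Big(\frac1{3c_0}-3\Big)\frac{\log Q}{2C_0}.\tag{9}$$
The largest eigenvalue of $C_0(A+ww^\top)$ is at most $\lambda_1/2+C_0\le\lambda_1$. By interlacing, its $i$-th eigenvalue is at most $C_0A_{i-1,i-1}\le\lambda_i$ for $i\ge2$. So the functions $\phi_w$ of Lemma 4 satisfy Assumptions 1–2. If also $\lambda_d\ge1/c_0$, the hard functions in both cases have Hessian at most $\operatorname{diag}(\Lambda)$.

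Let $f_w$ equal $\phi_0$ on $U_w$ and $\phi_w$ elsewhere. It satisfies Assumption 3, because $1/m\le\sigma$. Run any algorithm on the oracle $\phi_0$. Its queries and its output are independent of $w$. By Lemma 4(c), (9) and a union bound, all $Q+1$ points lie in $U_w$ with probability above $1/2$, provided that $c_0$ is small. On this event the run on $f_w$ is identical, and its error exceeds $1$. Hence the algorithm fails with probability above $1/2$ for some $w$. ∎

### B.4. Proof of Corollary 1

(i) Condition (2) holds with $D(\lambda)=\min\{d,\tau/\lambda\}$, so the upper bound argument of B.3 applies with this $D$. For the lower bound, use $\lambda_1=\tau/2$ and $\lambda_i=\tau/(2d)$ for $i\ge2$. This spectrum has $D(\lambda)\ge\frac14\min\{d,\tau/\lambda\}$. Minimizing over $\lambda$ gives the formula.

(ii) We have $D(\lambda)=O(\lambda^{-1/\beta})$ for all $\lambda$, with a matching lower bound for $d^{-\beta}\le\lambda\le1$. The two monotone terms in $E_Q$ balance at $\lambda=(\sigma/\log^2Q)^{\beta/(\beta+2)}\le1$. If this value is at least $\sigma$, it lies in the stated range. Otherwise both sides of the claim are of order $\sigma$.

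(iii) Take $\lambda=\sigma$. Then $D(\sigma)=O(\log K)=O(\log Q)$. ∎

### B.5. Proof of Corollary 2

*Upper bound.* Start from a point within distance $r\le R$ of $x^*$. By B.3 and the inequality of arithmetic and geometric means, one run reaches error
$$CE_Q(r)\le C'E_\mu+\mu r^2/16.$$
If $\mu r^2<16C'E_\mu$, this is at most $2C'E_\mu$ and we stop. Otherwise the new point is within $r/2$ of $x^*$, and we restart from it. There are $O(\log K)$ stages. Amplifying each one as in Remark 1, we use $\sqrt Q\,K^{O(1)}\le Q$ queries in total.

*Lower bound.* Let $c_1=c_0/4$, and choose $r\le R$ with $\mu r^2=c_1^2E_\mu$. For each $\lambda$, either $\sigma+\sigma D(\lambda)/\log Q\ge E_\mu/2$ or $\sigma\lambda\ge\mu E_\mu/2$. Hence $E_Q(r)\ge c_1E_\mu/2$. Halving the spectrum reduces $D$ by at most a factor of two. By B.3 and $\lambda_1\ge C\mu$, accuracy $\mu r^2$ is unattainable for the spectrum $\Lambda/2$ and radius $r$.

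Add $\frac\mu2\|x\|^2$ to both $\phi$ and $f$. The new pair belongs to the class of the corollary, since $\lambda_i/2+\mu\le\lambda_i$ and the new minimizer has norm at most $r$. A point with error $\mu r^2/2$ for the new objective has error at most $\mu r^2$ for the old one. So accuracy $c_1^2E_\mu/2$ is unattainable. If $\lambda_d\ge C\mu$, the diagonal bound in B.3 applies, which proves Remark 3. ∎

### B.6. Proof of Theorem 3

*(a)* Put $\alpha=\sigma/\Gamma$. Let $g(x)$ be the average of $\ell$ independent copies of
$$X=\frac{f(x+\alpha s)-f(x-\alpha s)}{2\alpha}\,s,\qquad s\sim N(0,I).$$
This is (3) with columns distributed as $N(0,I/\ell)$ and radius $\alpha\sqrt\ell$. Let $\phi_\alpha(x)=\mathbb E\phi(x+\alpha s)$. Then $\mathbb EX-\nabla\phi_\alpha(x)=\mathbb E[\zeta(x+\alpha s)s]/\alpha$, which has norm at most $\Gamma$.

The function $e=\phi_\alpha-\phi-\mu d\alpha^2/2$ takes values in $[0,\nu\alpha^2/2]$, by Lemma 5 for $\phi-\frac\mu2\|\cdot\|^2$. We distinguish which term defines $\Gamma$.

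- For the first term, $0\le e\le\Gamma^2/(2\mu)$. We put $F=\phi_\alpha$.
- For the second term, we use that $\nabla^2e$ is $2\widehat L$-Lipschitz. A central difference with step $t$ gives $\|\nabla e\|\le\nu\alpha^2/(4t)+\widehat Lt^2/3$. For $t=(\nu\alpha^2/\widehat L)^{1/3}$ this is at most $(\nu^2\alpha^4\widehat L)^{1/3}=\Gamma$. We put $F=\phi$.
- For the third term, Taylor expansion of $\nabla\phi$ gives $\|\nabla e\|\le\widehat L\alpha^2d/2\le\Gamma$. We put $F=\phi$.

In each case $F$ is $\mu$-strongly convex and $L$-smooth, and $\|\mathbb EX-\nabla F\|\le2\Gamma$. The errors of any point for $F$ and for $\phi$ differ by at most $\Gamma^2/(2\mu)$.

The quotient in $X$ differs from $\langle\nabla\phi(x),s\rangle$ by at most $L\alpha\|s\|^2/2+\Gamma$, and $\|\nabla\phi-\nabla F\|\le L\alpha\sqrt d$. Therefore
$$\mathbb E\|X\|^2\le Cd^3\big(\|\nabla F\|^2+L^2\alpha^2+\Gamma^2\big).$$
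For $\ell=\lceil Cd^3(1+L\sigma/\Gamma^2)^2\rceil$ we obtain $\mathbb E\|g-\nabla F\|^2\le\frac12\|\nabla F\|^2+5\Gamma^2$.

Smoothness gives $F(x-g/L)\le F(x)+(\|g-\nabla F\|^2-\|\nabla F\|^2)/(2L)$. With step size $1/L$, the expected error for $F$ thus satisfies
$$\Delta_{t+1}\le\Big(1-\frac{\mu}{2L}\Big)\Delta_t+\frac{5\Gamma^2}{2L},\qquad\Delta_0\le\frac{LR^2}{2}+\frac{\Gamma^2}{2\mu}.$$
Iterating and applying Markov's inequality proves (a).

*(b)* Put
$$\rho=\max\Big\{\frac\Gamma\mu,\sqrt{\frac{\Gamma}{\widehat L}}\Big\},\qquad r=\frac{\sigma\sqrt d}{\Gamma},\qquad\Gamma'=\frac{c\,\Gamma}{\sqrt{\log Q}}.$$
We claim that
$$\rho\le r,\qquad\Gamma^3\rho\le\nu\sigma^2,\qquad\Gamma\rho\ge\sigma\sqrt{\nu/\mu}.\tag{10}$$
The first inequality follows from $\Gamma^2\le\sigma\mu\sqrt d$ and $\Gamma^3\le\sigma^2d\widehat L$. The second follows from $\Gamma^4\le\sigma^2\nu\mu$ and $\Gamma^7\le\sigma^4\nu^2\widehat L$. For the third, according to which term defines $\Gamma$, we have
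$$\Gamma^2/\mu=\sigma\sqrt{\nu/\mu},\qquad\text{or}\qquad\Gamma^{3/2}\widehat L^{-1/2}=\sigma^2\nu/\Gamma^2,\qquad\text{or}\qquad\Gamma^{3/2}\widehat L^{-1/2}=\sigma\sqrt d,$$
and each right side is at least $\sigma\sqrt{\nu/\mu}$.

For $w$ uniform on $\{\pm d^{-1/2}\}^d$, define
$$\phi_w(x)=\frac\mu2\|x\|^2+\Gamma'\rho\,M\Big(\frac{\|x\|^2}{4r^2},\ b\Big(\frac{\langle w,x\rangle}{\rho}\Big)\Big).$$
Let $\phi_0$ be the same expression with $10$ in place of $b(\cdot)$. By Lemma 7(a), (10) and $\Gamma/\rho\le\mu\le\nu$, the second summand is convex with Hessian trace at most $C\Gamma'(\rho d/r^2+1/\rho)\le\nu$. By Lemma 7(c) and $\rho\le r$, its third derivative has norm at most $C\Gamma'/\rho^2\le\widehat L$.

For $\|x\|\le2r$, the second summand equals $\Gamma'\rho\,b(\langle w,x\rangle/\rho)$. Hence the minimizer is $x^*=\kappa w$, where
$$\kappa=\frac{16\Gamma'}{\mu+16\Gamma'/\rho}\in\Big[\frac{8\Gamma'}{\mu},\frac{16\Gamma'}{\mu}\Big].$$
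In particular $\kappa\le\Gamma/\mu\le\min\{r,R\}$, so $\phi_w$ belongs to the class.

Let $U_w=\{x:|\langle w,x\rangle|\le\vartheta\|x\|\}$ with $\vartheta=3\sqrt{(\log Q)/d}\le1/2$. By (10) and $\nu\ge C\mu\log Q$, the number $\omega=\vartheta r/\rho$ is at most $1/100$. Lemma 7(b) gives $|\phi_w-\phi_0|\le168\,\Gamma'\vartheta r\le\sigma$ on $U_w$. Every point of $U_w$ has squared distance at least $\frac34\kappa^2$ from $x^*$, and hence error at least $\frac38\mu\kappa^2$.

By Hoeffding's inequality, a fixed point lies outside $U_w$ with probability at most $2Q^{-9/2}$. The argument in the last paragraph of B.3 now proves (b). ∎

## Appendix C: Other Useful Lemmas

**Lemma 5.** *If $\psi$ is convex and $C^2$ with $\operatorname{tr}\nabla^2\psi\le\tau$, and $s\sim N(0,I)$, then $0\le\mathbb E\psi(x+\alpha s)-\psi(x)\le\tau\alpha^2/2$.*

*Proof.* Integrate $\frac{d}{dt}\mathbb E\psi(x+\sqrt t\,s)=\frac12\mathbb E\operatorname{tr}\nabla^2\psi(x+\sqrt t\,s)$ over $[0,\alpha^2]$. ∎

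**Lemma 6.** *In (a) and (b), let $\pi$ have a log-concave density relative to $N(x,\alpha^2I)$.*

*(a) (Otto and Villani 2000.) Every probability measure $\pi'$ satisfies $W_2^2(\pi',\pi)\le2\alpha^2\,\mathrm{KL}(\pi'\|\pi)$.*

*(b) (Cousins and Vempala 2014.) For every measurable partition $S_1,S_2,S_3$ of $\mathbb R^d$,*
$$\pi(S_3)\ge c\,\alpha^{-1}\operatorname{dist}(S_1,S_2)\,\pi(S_1)\pi(S_2).$$

*(c) (Lovász and Simonovits 1993.) Let a lazy reversible chain have conductance $\Phi$, and let its initial law have density at most $B$ relative to the stationary law. After $n$ steps, the total variation distance to stationarity is at most $\sqrt B\,(1-\Phi^2/2)^n$.*

**Lemma 7.** *Fix a random variable $Y$ with a smooth density supported in $[1,2]$. Put $M(p,q)=\mathbb E\max\{Yp,q\}$ for $p\ge0$ and $q>0$, and put $b(t)=2+8(1-t)^2$. Then $M\ge q$, with equality for $p\le q/2$, and the following hold.*

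*(a) Let $p(x)\ge0$ and $q(x)>0$ be convex with Lipschitz gradients, with $\nabla^2p\preceq A$ and $\nabla^2q\preceq B$ almost everywhere. Then $M(p,q)$ is convex, has a locally Lipschitz gradient, and has Hessian at most $C(A+B)$ almost everywhere.*

*(b) If $r\ge0$, $0\le\omega\le1/100$ and $|t|\le\omega r$, then $|M(r^2/4,b(t))-M(r^2/4,10)|\le168\,\omega$.*

*(c) The third derivative of $(y,t)\mapsto M(\|y\|^2/4,b(t))$ has norm at most $C$, in every dimension.*

*Proof.* The function $M$ is smooth, convex and homogeneous of degree one, with $0\le\partial_pM\le2$ and $0\le\partial_qM\le1$. It equals $q$ for $p\le q/2$ and $p\,\mathbb EY$ for $p\ge q$. Its derivatives of order $j\in\{2,3\}$ therefore vanish outside $\{q/2\le p\le q\}$, and are at most $Cq^{1-j}$ inside this set.

(a) Convexity follows because $M$ is convex and nondecreasing in each argument. The chain rule bounds the Hessian by
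$$2A+B+\frac Cq\big(\nabla p\nabla p^\top+\nabla q\nabla q^\top\big)\mathbf 1\{p\le q\}.$$
Since $0\le p(x)+\langle\nabla p(x),v\rangle+\frac12\|v\|_A^2$ for all $v$, we have $\nabla p\nabla p^\top\preceq2pA$. In the same way $\nabla q\nabla q^\top\preceq2qB$.

(b) We have $|b(t)-10|\le16|t|+8t^2$. For $r\le10$ this is at most $168\,\omega$, and $M$ is 1-Lipschitz in $q$. For $r\ge10$, both $10$ and $b(t)$ are at most $r^2/4$, so the two values of $M$ coincide.

(c) Both arguments are quadratics with bounded Hessians. Where the higher derivatives of $M$ do not vanish, their gradients have norm at most $C\sqrt q$. By the chain rule, the third derivative is at most $C(q^{-2}q^{3/2}+q^{-1}q^{1/2})$, and here $q=b(t)\ge2$. ∎
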